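# The sharp modulus of continuity in time for stochastic recursive optimal control problems with obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time regularity of the value function of the recursive control problem with obstacle introduced by Wu and Yu. The data are Lipschitz in all variables except time, and the diffusion may degenerate. Suppose that the diffusion coefficient is $\alpha$-Hölder in time, the drift and the generator are $\beta$-Hölder, and the obstacle is $\gamma$-Hölder, with $\alpha,\beta,\gamma\in(0,1]$. We prove that, before the terminal time, the value function is locally Hölder in time with exponent $\min\{\frac{1+\alpha}{2},\frac{2+\beta}{3},\gamma\}$. An example in state dimension five shows that this exponent cannot be increased. Interior Lipschitz continuity in time can fail as soon as the diffusion coefficient or the generator is allowed any concave time modulus weaker than the Lipschitz one. In dimension six this happens even without an obstacle. If the diffusion coefficient is not controlled, the best exponent is $\min\{\frac12+\alpha,\gamma\}$ whenever this number is less than one.

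**Keywords:** Reflected backward stochastic differential equation, Recursive optimal control, Degenerate Hamilton-Jacobi-Bellman equation, Time regularity, Counterexample.

**AMS subject classification:** 93E20, 60H10, 35K65

## 1. Introduction

Pardoux and Peng [13] founded the theory of nonlinear backward stochastic differential equations (BSDEs), and Peng [14] developed dynamic programming for control problems whose cost is given by a BSDE. El Karoui, Kapoudjian, Pardoux, Peng and Quenez [9] then introduced BSDEs reflected at an obstacle. Wu and Yu [16] joined the two theories. They proved the dynamic programming principle for a controlled reflected BSDE and characterized the value function $u$ by an obstacle problem for a Hamilton-Jacobi-Bellman (HJB) equation. Their coefficients are only continuous in time. In the proof of their Proposition 3.12 they bound $|u(t,x)-u(t+\delta,x)|$ by a multiple of $\delta^{1/2}$ plus a multiple of the oscillation of the obstacle. The exponent $1/2$ is the classical one for controlled diffusions [11], and the heat equation attains it at the terminal time $T$. In the space variable, Buckdahn and Li [5] showed that $u$ is Lipschitz.

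More can be said before the terminal time. Jaillet, Lamberton and Lapeyre [10] used Brownian scaling to obtain Lipschitz continuity in time for American options; an analytic relative of this argument is due to Bénilan and Crandall [1]. Buckdahn, Cannarsa and Quincampoix [2] used a time change to prove that the value function of a degenerate control problem is locally Lipschitz on $[0,T)\times\mathbb R^n$, provided the data are Lipschitz in time. Buckdahn, Huang and Li [4] extended this to recursive problems with an obstacle, and theirs is the closest earlier result. See also De Angelis [8] for one-dimensional optimal stopping, and Chang-Lara and Kriventsov [7] for uniformly parabolic equations. To our knowledge, the optimal regularity between the hypotheses of [16] and those of [4] has not been determined.

We ask how far the estimate of Wu and Yu can be improved at times $t<T$. We keep their hypotheses. Let $\omega_1$, $\omega_2$, $\omega_3$ be concave moduli in time for the diffusion coefficient, for the drift and generator, and for the obstacle. We show that $u$ has locally, up to a constant, the time modulus

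$$\delta+\big(\delta\,\omega_1(\delta)\big)^{1/2}+\big(\delta^2\omega_2(\delta)\big)^{1/3}+\omega_3(\delta).\tag{1.1}$$

The proof applies the time change of [2] and [4] on a short interval whose length depends on $\delta$.

Our main result is that (1.1) is optimal. Given continuous concave moduli, with $\omega_2$ bounded by a positive power of $\delta$, we construct a problem in dimension five for which the modulus of $u(\cdot,0)$ is comparable to (1.1) at every scale $\delta\le1$. For instance, suppose the obstacle is Lipschitz in time. Then coefficients that are $1/2$-Hölder in time give exactly the exponent $3/4$. Time-independent dynamics with a merely continuous generator give exactly $2/3$. These losses come from the control of the diffusion coefficient: when it is not controlled, we obtain the modulus $\delta\log(1/\delta)$ in both cases.

The example is built from a controlled martingale whose position records the elapsed time. That such martingales exist is familiar from the stochastic representation of mean curvature flow [3], [15]. The new point is that a Lipschitz reward can force one component of the control to report the elapsed time, with a penalty that is linear in the error. The coefficients compare this report with the actual time, so a short initial delay is charged during the whole run.

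Section 2 gives an estimate for reflected BSDEs. Section 3 formulates the problem and proves the upper bound. Section 4 contains the examples, and Section 5 treats uncontrolled diffusion coefficients. Two technical proofs are in the Appendix.

## 2. A preliminary estimate for reflected BSDEs

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\mathcal F_s\}$. On an interval $[t,t']\subset[0,T]$ consider the reflected BSDE

$$Y_s=\xi+\int_s^{t'}g(r,Y_r,Z_r)\,dr+K_{t'}-K_s-\int_s^{t'}Z_r\,dW_r,\qquad Y_s\ge S_s,\qquad\int_t^{t'}(Y_s-S_s)\,dK_s=0.\tag{2.1}$$

Here $\xi\in L^2(\mathcal F_{t'})$. The generator $g$ is progressively measurable and $L$-Lipschitz in $(y,z)$, and $g(\cdot,0,0)$ is square integrable. The obstacle $S$ is continuous and adapted, with $\sup|S|\in L^2$ and $S_{t'}\le\xi$. By [9, Theorem 5.2] there is a unique square integrable solution with $K$ continuous, nondecreasing and $K_t=0$.

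We need a stability estimate that is linear in the obstacle. It is of a known type (compare [5, Proposition 6.1]), and we include the proof in the Appendix.

**Proposition 2.1.** *Let $Y$, $Y'$ correspond to data $(\xi,g,S)$, $(\xi',g',S')$ as above, and let $|g-g'|(s,y,z)\le\rho_s$ for all $(y,z)$. Then, with $C$ depending only on $L$ and $T$,*

$$|Y_t-Y'_t|^2\le C\,\mathbb E^{\mathcal F_t}\Big\{|\xi-\xi'|^2+\sup_{t\le s\le t'}|S_s-S'_s|^2+\Big(\int_t^{t'}\rho_s\,ds\Big)^2\Big\}.$$

## 3. Formulation of the problem and the upper bound

Let $U$ be a compact subset of a Euclidean space. A control is a progressively measurable $U$-valued process $v(\cdot)$. The state solves

$$dX_s=b(s,X_s,v(s))\,ds+\sigma(s,X_s,v(s))\,dW_s,\qquad X_t=x\in\mathbb R^n.$$

Let $Y^{t,x;v}$ solve (2.1) on $[t,T]$ with terminal value $\Phi(X_T)$, generator $g(s,X_s,y,z,v(s))$ and obstacle $h(s,X_s)$. The value function is

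$$u(t,x)=\operatorname*{ess\,sup}_{v(\cdot)}Y^{t,x;v}_t.$$

We use the hypotheses of [16], with the compatibility condition at $T$ made explicit.

**(H3.1)** The functions $b,\sigma,g,h$ are continuous in $t$. The functions $b,\sigma,g,h,\Phi$ are $L$-Lipschitz in $(x,y,z,v)$ and are bounded by $L$ at $(x,y,z)=0$. Moreover $h(T,\cdot)\le\Phi$.

A *modulus* is a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is *continuous* if $\omega(0+)=0$.

**(H3.2)** There are moduli $\omega_1,\omega_2,\omega_3$ such that, for $|t-s|\le\delta$,

$$\begin{aligned}
|\sigma(t,x,v)-\sigma(s,x,v)|&\le(1+|x|)\,\omega_1(\delta),\\
|b(t,x,v)-b(s,x,v)|&\le(1+|x|)\,\omega_2(\delta),\\
|g(t,x,y,z,v)-g(s,x,y,z,v)|&\le(1+|x|+|y|+|z|)\,\omega_2(\delta),\\
|h(t,x)-h(s,x)|&\le(1+|x|)\,\omega_3(\delta).
\end{aligned}$$

Under (H3.1), these inequalities always hold with moduli that are constant on $(0,\infty)$. In Sections 3 and 5, the constants $C$ depend only on $L,T,n,d$.

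We shall use the following known facts. They are in [16] (Remark 3.5, Propositions 3.6 and 3.12, Lemma 3.8, Theorems 3.11, 4.6 and 4.10). The Lipschitz bound is [5, Lemma 3.1], and it also follows from Proposition 2.1.

**Proposition 3.1.** *Assume (H3.1).*

(i) *The function $u$ is deterministic and continuous. It satisfies $|u(t,x)|\le C_1(1+|x|)$ and $|u(t,x)-u(t,x')|\le C_1|x-x'|$, with $C_1=C_1(L,T,n,d)$.*

(ii) *For $t'\le T$, the restriction of $u$ to $[0,t']$ is the value function of the problem with horizon $t'$ and terminal function $u(t',\cdot)$.*

(iii) *Among continuous functions of polynomial growth, $u$ is the unique viscosity solution of*

$$\min\Big(u-h,\ -\partial_tu-\sup_{v\in U}\big\{\tfrac12\operatorname{Tr}(\sigma\sigma^TD^2u)+\langle b,Du\rangle+g(t,x,u,Du\,\sigma,v)\big\}\Big)=0,\qquad u(T,\cdot)=\Phi.\tag{3.1}$$

(iv) *If $g$ does not depend on $(y,z)$, then, with $\nu$ ranging over stopping times in $[t,T]$,*

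$$u(t,x)=\sup_{v(\cdot),\,\nu}\mathbb E\Big\{\int_t^\nu g(s,X_s,v(s))\,ds+h(\nu,X_\nu)1_{\nu<T}+\Phi(X_T)1_{\nu=T}\Big\}.$$

We first truncate the generator. By (i), the gradient component of any parabolic semijet of $u$ has length at most $C_1$. So (3.1) involves $g$ only where $|y|,|z|\le R(x):=C_1(1+L)(1+|x|)$. Compose $g$ with the projections of $y$ and of $z$ onto the centred balls of radius $R(x)$. The new generator satisfies (H3.1) with a larger constant, and by (iii) it has the same value function. In the proofs of upper bounds we may therefore assume that, for $\lambda\ge1$ and $|t-s|\le\delta$,

$$\begin{aligned}
|g(t,x,y,z,v)|&\le C(1+|x|),\\
|g(t,x,y,z,v)-g(s,x,y,z,v)|&\le C(1+|x|)\,\omega_2(\delta),\\
|g(t,x,y,\lambda z,v)-g(t,x,y,z,v)|&\le C(1+|x|)(\lambda-1).
\end{aligned}\tag{3.2}$$

**Lemma 3.2.** *Consider two problems on $[t,t+\tau]\subset[0,T]$ that satisfy (H3.1) and have the same control set and terminal function. Suppose*

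$$|\sigma-\tilde\sigma|\le\varepsilon_1(1+|x|),\qquad|b-\tilde b|+|g-\tilde g|\le\varepsilon_2(1+|x|),\qquad|h-\tilde h|\le\varepsilon_3(1+|x|).$$

*Then $|u(t,x)-\tilde u(t,x)|\le C(1+|x|)(\varepsilon_1\sqrt\tau+\varepsilon_2\tau+\varepsilon_3)$.*

**Proof.** Use the same control in both problems. The inequalities of Doob and Gronwall give

$$\mathbb E^{\mathcal F_t}\sup_s\big(|X_s|^2+|\tilde X_s|^2\big)\le C(1+|x|)^2,\qquad\mathbb E^{\mathcal F_t}\sup_s|X_s-\tilde X_s|^2\le C(1+|x|)^2(\varepsilon_1^2\tau+\varepsilon_2^2\tau^2).$$

Apply Proposition 2.1 and take the essential supremum over controls. ∎

Take $\tau=\delta$, terminal function $u(t+\delta,\cdot)$, $\tilde b=\tilde\sigma=\tilde g=0$ and $\tilde h=h(t+\delta,\cdot)$. This recovers the estimate of Wu and Yu in the form

$$|u(t,x)-u(t+\delta,x)|\le C(1+|x|)\big(\sqrt\delta+\omega_3(\delta)\big).\tag{3.3}$$

To state the improvement, put

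$$\Theta(\delta)=\big(\delta\,\omega_1(\delta)\big)^{1/2}+\big(\delta^2\omega_2(\delta)\big)^{1/3}+\omega_3(\delta).$$

**Theorem 3.3.** *Assume (H3.1) and (H3.2). For $0\le t<t+\delta\le T$ and $x\in\mathbb R^n$,*

$$|u(t,x)-u(t+\delta,x)|\le C(1+|x|)\Big(\frac{\delta}{\sqrt{T-t}}+\Theta(\delta)\Big).$$

**Proof.** With the convention $\delta/0=\infty$, set

$$\tau=\min\Big\{T-t,\ \frac{\delta}{\omega_1(\delta)},\ \Big(\frac{\delta}{\omega_2(\delta)}\Big)^{2/3}\Big\}.$$

Then $\delta/\sqrt\tau$ is the largest of $\delta/\sqrt{T-t}$, $(\delta\omega_1(\delta))^{1/2}$ and $(\delta^2\omega_2(\delta))^{1/3}$. It is therefore enough to prove

$$|u(t,x)-u(t+\delta,x)|\le C(1+|x|)\big(\delta/\sqrt\tau+\omega_3(\delta)\big).\tag{3.4}$$

If $\tau<2\delta$, this follows from (3.3). Otherwise let $\kappa=1-\delta/\tau\in[\frac12,1)$ and $\theta(s)=t+\delta+\kappa(s-t)$. The map $\theta$ sends $[t,t+\tau]$ onto $[t+\delta,t+\tau]$, and $0\le\theta(s)-s\le\delta$ there.

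On $[t,t+\tau]$, the function $\tilde u(s,x)=u(\theta(s),x)$ is a viscosity solution of (3.1) with terminal function $u(t+\tau,\cdot)$ and data

$$\tilde b=\kappa\,b(\theta(s),x,v),\qquad\tilde\sigma=\sqrt\kappa\,\sigma(\theta(s),x,v),$$

$$\tilde g=\kappa\,g(\theta(s),x,y,z/\sqrt\kappa,v),\qquad\tilde h=h(\theta(s),x).$$

Indeed, the substitution only multiplies the second entry of the minimum by $\kappa$. By Proposition 3.1(iii), $\tilde u$ is the value function for these data. By Proposition 3.1(ii), (H3.2) and (3.2), Lemma 3.2 applies with

$$\varepsilon_1=C\big(\omega_1(\delta)+\delta/\tau\big),\qquad\varepsilon_2=C\big(\omega_2(\delta)+\delta/\tau\big),\qquad\varepsilon_3=\omega_3(\delta).$$

By the choice of $\tau$, both $\sqrt\tau\,\omega_1(\delta)$ and $\tau\,\omega_2(\delta)$ are at most $\delta/\sqrt\tau$. Since $\tilde u(t,x)=u(t+\delta,x)$, we obtain (3.4). ∎

## 4. Sharpness of the upper bound

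In this section $T=3$ and $d=2$, and $c$, $C$ denote positive absolute constants.

**Theorem 4.1.** *Let $\omega_1,\omega_2,\omega_3$ be continuous moduli, possibly zero. Assume that $\omega_1(1)\le1$ and that $\omega_2(\delta)\le\delta^\beta$ on $[0,1]$ for some $\beta\in(0,1]$. There is a problem with $n=5$ and bounded data such that:*

(i) *$b=0$, and $\sigma$ and $g$ depend only on $(t,v)$;*

(ii) *(H3.1) holds, and (H3.2) holds with the moduli $\omega_1$, $\omega_2$ and $\omega_3(\delta)+6\delta$;*

(iii) *for every $\delta\in(0,1]$,*

$$\max_{0\le t\le2-\delta}\big(u(t,0)-u(t+\delta,0)\big)\ge c\,\big(\delta+\Theta(\delta)\big).$$

We begin with the controlled martingale. Let $V=[-1,1]^2\times[0,1]$. For $v=(v_1,v_2,v_3)\in V$ and $e\in[0,1]$ put

$$\Sigma(v,e)=\begin{pmatrix}1&0\\0&1\\2v_1&0\\v_2&v_1\\e&v_3-v_2^2\end{pmatrix}.$$

The sum of the squares of its entries is at most $10$. On $\mathbb R^5$ define

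$$A(x)=x_1^2-x_3,\qquad Q(x)=\big(x_1x_2-x_4,\ \ A(x)x_2-\tfrac13x_2^3-x_5\big),$$

$$\Gamma=\big\{x:\ Q(x)=0,\ \ (x_1,x_2,A(x))\in V,\ \ \max\{|x_1|,|x_2|,A(x)\}=1\big\}.$$

The set $\Gamma$ is compact. On $\Gamma$ every coordinate lies in $[-1,1]$, and $|x|+|x|^2\ge1$. Hence $\frac12\le|x|\le3$ on $\Gamma$. For $0\le r\le1$ let

$$D_r(x)=\min\{\operatorname{dist}(x,r\Gamma),\,12\}.$$

This function is $1$-Lipschitz in $x$ and $3$-Lipschitz in $r$.

Fix $t\in[0,3)$ and $r\in(0,1]$. Let $\chi,v,e,f$ be progressively measurable processes on $[t,3]$ with values in $\{0,1\}$, $V$, $[0,1]$, $[0,1]$ respectively. Put

$$X_s=\int_t^s\chi\,\Sigma(v,e)\,dW,\qquad a_s=r^{-2}\int_t^s\chi_{s'}\,ds'.$$

Thus $\chi$ switches the system on and off, and $a$ is its rescaled running time. The Brownian scaling $X\mapsto r^{-1}X_{t+r^2\cdot}$ reduces this system to the case $t=0$, $r=1$, with horizon $s_0=(3-t)/r^2$. In that case write

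$$p_1=X^{(1)}-v_1,\qquad p_2=X^{(2)}-v_2,\qquad p_3=A(X)-v_3,$$

$$M=A(X)-a,\qquad N=Q(X).$$

Then $M_0=0$ and $N_0=0$. In Itô's formula all the $ds$ terms cancel, and we get

$$\begin{aligned}
dM&=2\chi\,p_1\,dW^{(1)},\\
dN^{(1)}&=\chi\,p_2\,dW^{(1)}+\chi\,p_1\,dW^{(2)},\\
dN^{(2)}&=\chi\,\big(2X^{(2)}p_1-e\big)\,dW^{(1)}+\chi\,\big(p_3-(X^{(2)}+v_2)p_2\big)\,dW^{(2)}.
\end{aligned}\tag{4.1}$$

**Lemma 4.2.** *Let $t+r^2\le3$ and $v^*(s)=\big((W_s-W_t)/r,\ (s-t)/r^2\big)$. Let $\nu^*\le t+r^2$ be the first time at which a component of $v^*$ has absolute value $1$. If $\chi=1$, $v=v^*$ and $e=0$ on $[t,\nu^*)$, then $X_{\nu^*}\in r\Gamma$.*

**Proof.** Scale to $t=0$, $r=1$. Before $\nu^*$ we have $p_1=p_2=0$. By (4.1), $M=0$, hence $p_3=0$, hence $N=0$. So $Q(X_{\nu^*})=0$ and $(X^{(1)},X^{(2)},A(X))_{\nu^*}=v^*(\nu^*)$. ∎

The next lemma says that departing from this behaviour has a linear cost. We use it now and prove it after the theorem.

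**Lemma 4.3.** *Let $0<\varepsilon\le1$, and suppose that*

$$e_s+f_s+|v_3(s)-a_s|\ge\varepsilon\qquad\text{whenever }\chi_s=1\text{ and }a_s\le1.\tag{4.2}$$

*Then*

$$\mathbb E\Big\{D_r(X_3)+\frac1r\int_t^3\chi_sf_s\,ds\Big\}\ge c\,r\varepsilon.$$

To meet the Lipschitz condition in the control variable we need one more fact, which is proved in the Appendix.

**Lemma 4.4.** *For $\beta\in(0,1]$ there are a compact set $U_0$ in a Euclidean space and a surjection $\pi:U_0\to[0,1]$, with a Borel right inverse, such that $|\pi(w)-\pi(w')|^\beta\le3|w-w'|$.*

**Proof of Theorem 4.1.**

*Step 1: the coefficients.* For $k\ge2$ let $r_k=2^{-k}$ and $t_k=1-2r_k$, so that $t_{k+1}-t_k=r_k$. Put

$$\varepsilon_k=\max\{\varepsilon\in[0,1]:\varepsilon\le\omega_1(r_k^2\varepsilon)\},\qquad\varepsilon_k'=\max\{\varepsilon\in[0,1]:\varepsilon\le r_k\,\omega_2(r_k^2\varepsilon)\}.$$

By concavity and monotonicity of the moduli, for all $z\ge0$,

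$$\min\{z,\varepsilon_k\}\le\omega_1(r_k^2z),\qquad r_k^{-1}\min\{z,\varepsilon_k'\}\le\omega_2(r_k^2z).\tag{4.3}$$

For $v_3,\varepsilon\in[0,1]$ define

$$\varphi_k(t,v_3;\varepsilon)=\min\Big\{\Big(\frac{t-t_k}{r_k^2}-v_3\Big)^+,\ \varepsilon,\ \Big(3-\frac{t-t_k}{r_k^2}\Big)^+\Big\}.$$

This function vanishes unless $t\in(t_k,t_k+3r_k^2)$, and these intervals are disjoint. Set

$$e(t,v_3)=\sup_k\varphi_k(t,v_3;\varepsilon_k),\qquad\sigma(t,v)=\Sigma\big(v,e(t,v_3)\big),\qquad g(t,v)=-\sup_kr_k^{-1}\varphi_k(t,v_3;\varepsilon_k').$$

A change of $t$ by $\delta$ changes $\varphi_k$ by at most $\min\{\delta/r_k^2,\varepsilon\}$. A change of $v_3$ by $z$ changes it by at most $\min\{z,\varepsilon\}$. By (4.3), $\sigma$ has modulus $\omega_1$ in $t$ and is Lipschitz in $v$. Likewise $g$ has modulus $\omega_2$ both in $t$ and in $v_3$, and $-1\le g\le0$.

Take $U=[-1,1]^2\times U_0$ and substitute $v_3=\pi(w)$. By Lemma 4.4, $\sigma$ and $g$ are then Lipschitz in the control. Every $V$-valued control comes from a $U$-valued one, so we continue to write controls in $V$.

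*Step 2: the obstacle.* Let $r(t)$ equal $r_2$ on $[0,t_2]$, $r_k$ on $[t_k,t_k+r_k/2]$ and $0$ on $[1,3]$, and interpolate linearly in the gaps. This function is nonincreasing and $1$-Lipschitz. Put

$$\ell(t)=3r(t)+\omega_3\big(\min\{1,(2-t)^+\}\big),\qquad h(t,x)=\ell(t)-D_{r(t)}(x),\qquad\Phi=h(3,\cdot).$$

Since $D_r$ is $3$-Lipschitz in $r$, the obstacle is nonincreasing in $t$ and has time modulus $\omega_3(\delta)+6\delta$. With $b=0$, assertions (i) and (ii) hold. By Proposition 3.1(iv),

$$u(t,0)=\sup_{v(\cdot),\,\nu}\mathbb E\Big\{\int_t^\nu g(s,v(s))\,ds+h(\nu,X_\nu)\Big\}.\tag{4.4}$$

*Step 3: starting at time $t_k$.* Use $v^*$ and $\nu^*$ from Lemma 4.2, with $t=t_k$ and $r=r_k$. Along this control every $\varphi_j$ vanishes up to time $\nu^*$. So $e=g=0$ until then, and $X_{\nu^*}\in r_k\Gamma$. The functions $r(\cdot)$ and $\ell$ are constant on $[t_k,t_k+r_k^2]$. Therefore

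$$u(t_k,0)\ge\ell(t_k).\tag{4.5}$$

*Step 4: starting late.* Let $0<\varepsilon\le\max\{\varepsilon_k,\varepsilon_k'\}$ and $t=t_k+r_k^2\varepsilon$. Given any $v(\cdot)$ and $\nu$, put

$$r=r_k,\qquad\chi=1_{[t,\nu)},\qquad e_s=e(s,v_3(s)),\qquad f_s=\varphi_k(s,v_3(s);\varepsilon_k').$$

If $\chi_s=1$ and $a_s\le1$, then $(s-t_k)/r_k^2=\varepsilon+a_s\le2$. Consequently

$$e_s+f_s\ge\min\{(\varepsilon+a_s-v_3(s))^+,\varepsilon\}\ge\varepsilon-|v_3(s)-a_s|,$$

which is (4.2). Moreover $g\le-f/r_k$, and $h(\nu,x)\le h(t_k,x)=\ell(t_k)-D_{r_k}(x)$. Lemma 4.3 and (4.4) give $u(t,0)\le\ell(t_k)-cr_k\varepsilon$. Together with (4.5), this yields

$$u(t_k,0)-u(t_k+r_k^2\varepsilon,0)\ge c\,r_k\varepsilon.\tag{4.6}$$

*Step 5: choice of the scale.* Fix $\delta\in(0,1]$ and let $\Delta$ be the maximum in (iii).

For $s\ge t\ge1$ we have $h(s,x)\le\ell(t)=h(t,0)$. As $g\le0$, it follows that $u(t,0)=\ell(t)$ for $t\ge1$. The choice $t=2-\delta$ gives $\Delta\ge\omega_3(\delta)$.

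By (4.5), $u(\frac12,0)\ge\frac34+\omega_3(1)$. From time $\frac12$, at most $1/\delta$ steps of length $\delta$ lead into $[1,\frac32]$, where $u(\cdot,0)\le\omega_3(1)$. Hence $\Delta\ge\frac34\delta$.

It remains to show that $\Delta\ge c\lambda\delta$, where

$$\lambda=\max\big\{(\omega_1(\delta)/\delta)^{1/2},\ (\omega_2(\delta)/\delta)^{1/3}\big\}.$$

For $\lambda<4$ this follows from the previous bound. Otherwise choose $k\ge2$ with $2^k\le\lambda<2^{k+1}$, and let $\varepsilon=4^k\delta$. Then $r_k^2\varepsilon=\delta$ and $\varepsilon\le\lambda^2\delta\le1$.

If $\lambda$ equals the first entry of the maximum, then $\varepsilon\le\omega_1(\delta)$, so $\varepsilon\le\varepsilon_k$. If it equals the second, then $\varepsilon\le r_k\omega_2(\delta)$, so $\varepsilon\le\varepsilon_k'$. In both cases (4.6) gives $\Delta\ge c\,2^k\delta\ge c\lambda\delta/2$. ∎

**Proof of Lemma 4.3.** We first remove the truncation in $D_r$. Let $\zeta$ be the first time at which $\operatorname{dist}(X,r\Gamma)=12$, with $\zeta=3$ if there is none. Since $\mathbb E^{\mathcal F_\zeta}|X_3-X_\zeta|\le\sqrt{30}<6$, we have $\mathbb E^{\mathcal F_\zeta}D_r(X_3)\ge6$ on $\{\zeta<3\}$. Thus

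$$\mathbb E\,D_r(X_3)\ge\tfrac12\,\mathbb E\operatorname{dist}(X_\zeta,r\Gamma).$$

Replacing $\chi$ by $\chi1_{[t,\zeta)}$ preserves (4.2). After this replacement and Brownian scaling, it suffices to prove the following for $t=0$, $r=1$ and any finite horizon $s_0$:

$$m:=\mathbb E\Big\{\operatorname{dist}(X_{s_0},\Gamma)+\int_0^{s_0}\chi_sf_s\,ds\Big\}\ge c\,\varepsilon.$$

*Localization.* Let $\rho$ be the first time at which $|X|=4$, with $\rho=s_0$ if there is none. The function $(|x|-3)^+$ is convex and is at most $\operatorname{dist}(x,\Gamma)$. Since $X$ is a martingale,

$$\mathbb P(|X_\rho|=4)\le\mathbb E(|X_\rho|-3)^+\le\mathbb E(|X_{s_0}|-3)^+\le m.$$

Hence $\mathbb E\operatorname{dist}(X_\rho,\Gamma)\le8m$. The polynomial map $Q$ vanishes on $\Gamma$ and is Lipschitz on $\{|x|\le4\}$. So $\mathbb E|N_\rho|\le Cm$.

Let $q_s\ge0$ be the Euclidean norm of the four integrands of $N$ in (4.1), so that $q=\chi q$. The equation for $N^{(1)}$ gives $\chi|p_1|\le q$ and $\chi|p_2|\le q$. The equation for $N^{(2)}$ then gives

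$$\chi e\le9q,\qquad\chi|p_3|\le6q\qquad\text{on }[0,\rho].\tag{4.7}$$

We now stop $N$ at level $\varepsilon$, as one does to prove the weak type inequality for the square function [6]. Let

$$\eta=\rho\wedge\inf\{s:\ |N_s|=\varepsilon\ \text{ or }\ a_s=1\}.$$

As $N_{\cdot\wedge\rho}$ is a bounded martingale, $\mathbb E|N_\eta|\le\mathbb E|N_\rho|\le Cm$. Since $|N_\eta|\le\varepsilon$, we obtain

$$\mathbb P(|N_\eta|=\varepsilon)\le\frac{Cm}{\varepsilon},\qquad\mathbb E\int_0^\eta q_s^2\,ds=\mathbb E|N_\eta|^2\le C\varepsilon m.\tag{4.8}$$

*A lower bound for $\mathbb Ea_\eta$.* Because $|x|\ge\frac12$ on $\Gamma$, at least one of the following events occurs:

$$a_\eta=1,\qquad|X_\eta|\ge\tfrac14,\qquad|N_\eta|=\varepsilon,\qquad\operatorname{dist}(X_{s_0},\Gamma)\ge\tfrac14.$$

We have $\mathbb E|X_\eta|^2\le10\,\mathbb Ea_\eta$. Markov's inequality and (4.8) therefore give

$$1\le161\,\mathbb Ea_\eta+Cm/\varepsilon.\tag{4.9}$$

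*An upper bound for $\mathbb Ea_\eta$.* Note that $|v_3-a|\le|p_3|+|M|$. By (4.2) and (4.7),

$$\varepsilon\chi\le\chi f+15q+\chi|M|\qquad\text{on }[0,\eta].$$

Integrate, and use $q=\chi q$, $a_\eta\le1$ and the Cauchy-Schwarz inequality:

$$\varepsilon a_\eta\le\int_0^\eta\chi f\,ds+15\Big(\int_0^\eta q^2ds\Big)^{1/2}+\sup_{s\le\eta}|M_s|.$$

By (4.1) and Doob's inequality, $\mathbb E\sup_{s\le\eta}M_s^2\le16\,\mathbb E\int_0^\eta q^2ds$. So (4.8) gives

$$\varepsilon\,\mathbb Ea_\eta\le m+C\sqrt{\varepsilon m}.$$

Combining this with (4.9), we get $1\le C\big(m/\varepsilon+\sqrt{m/\varepsilon}\big)$. Hence $m\ge c\varepsilon$. ∎

The obstacle allowed us to place all the scales at the single point $x=0$. Without an obstacle, we can place them at different points.

**Theorem 4.5.** *Let $i\in\{1,2\}$, and let $\omega$ be a continuous modulus with $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. If $i=2$, assume also that $\omega(\delta)\le\delta^\beta$ on $[0,1]$ for some $\beta\in(0,1]$. There is a problem with $n=6$, $b=0$ and bounded data satisfying (H3.1), whose obstacle is never reached, such that:*

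(i) *(H3.2) holds with $\omega_i=\omega$ and the other two moduli equal to zero;*

(ii) *for some sequences $\delta_k\to0$ and $x_k\to0$,*

$$u(1,x_k)-u(1+\delta_k,x_k)\ge c\,\big(\delta_k^{\,i}\,\omega(\delta_k)\big)^{1/(i+1)}.$$

**Proof.** For $k\ge1$ choose $\delta_k>0$ so small that both $\omega(\delta_k)$ and $r_k:=(\delta_k/\omega(\delta_k))^{1/(i+1)}$ are at most $2^{-k}$. Put $\varepsilon_k=\delta_k/r_k^2=r_k^{i-1}\omega(\delta_k)\le1$.

Write the state as $(x,p)\in\mathbb R^5\times\mathbb R$. The coordinate $p$ will not move. At $p=2^{-k}$ define $r(p)=r_k$ and

$$F(t,p,v_3)=\omega(\delta_k)\min\Big\{\frac{(t-1-r_k^2v_3)^+}{\delta_k},1\Big\}=r_k^{1-i}\min\Big\{\Big(\frac{t-1}{r_k^2}-v_3\Big)^+,\varepsilon_k\Big\}.$$

Extend $r$ and $F$ linearly in $p$ between these points, by zero for $p\le0$, and as constants in $p$ for $p\ge\frac12$. Both functions are $2$-Lipschitz in $p$. By concavity, $F$ has modulus $\omega$ in $t$ and in $v_3$. For $i=1$ it is also $1$-Lipschitz in $v_3$.

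The control is $(\chi,v)\in\{0,1\}\times V$. The last row of $\sigma$ is zero. Its first five rows and the generator are

$$\chi\,\Sigma(v,F)\ \text{ and }\ g=0\quad(i=1),\qquad\qquad\chi\,\Sigma(v,0)\ \text{ and }\ g=-\chi F\quad(i=2).$$

For $i=2$ we reparametrize $v_3$ by Lemma 4.4. Let $\Phi(x,p)=-D_{r(p)}(x)$ and $h\equiv-15$. Since $\Phi\ge-12$ and $g\ge-\frac12$, the obstacle is never reached.

Let $x_k=(0,2^{-k})$. Starting at time $1$, use $v^*$ with $r=r_k$, and switch off at $\nu^*$. Then $F=0$ while $\chi=1$, and Lemma 4.2 gives $u(1,x_k)\ge0$.

Starting at time $1+\delta_k$, every control satisfies $(s-1)/r_k^2\ge\varepsilon_k+a_s$. Hence $r_k^{i-1}F\ge\varepsilon_k-|v_3-a|$. So (4.2) holds with $\varepsilon=\varepsilon_k$, taking $(e,f)=(F,0)$ for $i=1$ and $(e,f)=(0,r_kF)$ for $i=2$. Lemma 4.3 gives

$$u(1+\delta_k,x_k)\le-c\,r_k\varepsilon_k=-c\,\delta_k/r_k.$$

This is (ii). ∎

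**Corollary 4.6.** *Let $\alpha,\beta,\gamma\in(0,1]$. Suppose (H3.1) holds, and (H3.2) holds with constant multiples of $\delta^\alpha,\delta^\beta,\delta^\gamma$. Then $u$ is Hölder continuous in time, locally on $[0,T)\times\mathbb R^n$, with exponent*

$$\min\Big\{\frac{1+\alpha}{2},\ \frac{2+\beta}{3},\ \gamma\Big\}.$$

*For every such triple there is an example with $n=5$ for which no larger exponent is valid.*

**Proof.** Combine Theorems 3.3 and 4.1. ∎

**Remark 4.7.** (a) The Lipschitz continuity in time of $\sigma$, or of $g$, assumed in [2] and [4] cannot be replaced by any continuous modulus $\omega$ with $\omega(\delta)/\delta\to\infty$. To see this, apply Theorem 4.5 to $\min\{\omega(\delta),\sqrt\delta\}$ and change signs to obtain a minimization problem.

(b) If $\sigma$ and $h$ are Lipschitz in time and only (H3.1) is assumed for $b$ and $g$, Theorem 3.3 gives the exponent $2/3$. Letting $\beta\to0$ in Theorem 4.1 shows that no larger exponent holds for this class.

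(c) The role of $g$ in Theorem 4.1 can be given to the drift. Add a coordinate with $dX^{(6)}=g\,ds$, add $x_6$ to $h$ and $\Phi$, and take the generator to be zero. The new value function is $u+x_6$.

## 5. The case of an uncontrolled diffusion coefficient

We now show that the examples above need the control in $\sigma$. The drift and the generator may still be controlled. The proof compares increments of lengths $\delta$ and $2\delta$, in the manner of Marchaud [12]. Put

$$\psi(\delta)=\delta+\sqrt\delta\,\omega_1(\delta)+\omega_3(\delta),\qquad I(\delta)=\int_\delta^{2T}\frac{\psi(s)}{s^2}\,ds.$$

**Theorem 5.1.** *Assume (H3.1) and (H3.2), and suppose that $\sigma$ does not depend on $v$. For $0\le t<t+\delta\le T$ and $x\in\mathbb R^n$,*

$$|u(t,x)-u(t+\delta,x)|\le C(1+|x|)\,\delta\,\Big(\frac1{\sqrt{T-t}}+I(\delta)\Big).$$

**Proof.** Define

$$m(t,\delta)=\sup_{y\in\mathbb R^n}\frac{|u(t,y)-u(t+\delta,y)|}{\delta\,(1+|y|)}.$$

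By (3.3), $\delta\,m(t,\delta)\le C(\sqrt\delta+\omega_3(\delta))$.

*Step 1: freezing the coefficients.* Suppose $t+3\delta\le T$. Fix $x$ and put

$$\sigma_0=\sigma(t,x),\qquad w_j=u(t+j\delta,\cdot)-u(t+(j+1)\delta,\cdot)\quad(j=0,1,2).$$

For $j\in\{1,2\}$ and $s\in\{t,t+\delta\}$ consider the optimal stopping value

$$J_j(s)=\sup_{0\le\nu\le j\delta}\mathbb E\big\{h(s+\nu,x+\sigma_0W_\nu)1_{\nu<j\delta}+u(s+j\delta,x+\sigma_0W_{j\delta})1_{\nu=j\delta}\big\}.$$

By [9, Proposition 2.3], this is the initial value of a reflected BSDE on $[s,s+j\delta]$ with zero generator, driven by the state $x+\sigma_0(W_\cdot-W_s)$. For every control, the true state started at $(s,x)$ satisfies

$$\mathbb E^{\mathcal F_s}\sup_{s\le r\le s+j\delta}|X_r-x-\sigma_0(W_r-W_s)|^2\le C(1+|x|)^2\big(\delta+\sqrt\delta\,\omega_1(\delta)\big)^2.$$

Propositions 2.1 and 3.1(ii), together with the bound on $g$ in (3.2), give

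$$|u(s,x)-J_j(s)|\le C(1+|x|)\psi(\delta).$$

Let $\mu_j$ be the law of $x+\sigma_0W_{j\delta}$. Using the same stopping time in $J_j(t)$ and $J_j(t+\delta)$, we obtain

$$w_0(x)\le\int w_j^+\,d\mu_j+C(1+|x|)\psi(\delta),\qquad j=1,2.\tag{5.1}$$

The same inequality holds with every $w_j$ replaced by $-w_j$.

*Step 2: a recursion.* Put

$$m_1=\max\{m(t+\delta,\delta),\,m(t+2\delta,\delta)\},\qquad m_2=m(t+\delta,2\delta)\le m_1.$$

Since $2w^+=|w|+w$, we have for $j=1,2$

$$w_j^+(y)\le\delta m_1(1+|y|),\qquad w_1^+(y)+w_2^+(y)\le\delta(m_1+m_2)(1+|y|).$$

Let $\vartheta=2^{-1-d/2}$. Comparing the densities of $W_\delta$ and $W_{2\delta}$ shows that $\mu_j\ge2\vartheta\mu_1$ for $j=1,2$.

Average (5.1) over $j$. Use the second of the two bounds above on the common part $2\vartheta\mu_1$, and the first on the remainders $\mu_j-2\vartheta\mu_1$. Replacing $|y|$ by $|x|$ in the integrals costs at most

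$$C\,\delta m_1\,(1+|x|)\sqrt\delta\le C(1+|x|)\psi(\delta).$$

The argument applies to both signs and to every $x$. Hence, with $C_2=C_2(L,T,n,d)$,

$$m(t,\delta)\le(1-\vartheta)m_1+\vartheta m_2+C_2\,\psi(\delta)/\delta.\tag{5.2}$$

*Step 3: induction.* Let $\Lambda=1+8/\vartheta$. We claim that, for a large constant $B=B(L,T,n,d)$,

$$m(t,\delta)\le B\big((T-t+\Lambda\delta)^{-1/2}+I(\delta)\big)\qquad\text{whenever }t+\delta\le T.\tag{5.3}$$

This implies the theorem. Since $\psi$ is nondecreasing,

$$I(\delta)-I(2\delta)\ge\frac{\psi(\delta)}{2\delta}\qquad(0<\delta\le T).\tag{5.4}$$

We argue by induction on the integer part of $(T-t)/\delta$. If $T-t<3\delta$, then (5.3) follows from (3.3) and (5.4).

Otherwise the induction hypothesis applies to the three terms that define $m_1$ and $m_2$. With $H=T-t+\Lambda\delta$, it gives

$$m_1\le B\big((H-2\delta)^{-1/2}+I(\delta)\big),\qquad m_2\le B\big((H+8\delta/\vartheta)^{-1/2}+I(2\delta)\big).$$

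We have $(1-z)^{-1/2}\le1+z$ on $[0,\frac12]$ and $(1+z)^{-1/2}\le1-z/4$ on $[0,1]$. As $H\ge\Lambda\delta$, these inequalities yield

$$(1-\vartheta)(H-2\delta)^{-1/2}+\vartheta\,(H+8\delta/\vartheta)^{-1/2}\le H^{-1/2}.$$

By (5.2) and (5.4),

$$m(t,\delta)\le B\big(H^{-1/2}+I(\delta)\big)+\big(C_2-\tfrac12B\vartheta\big)\psi(\delta)/\delta.$$

Taking $B\ge2C_2/\vartheta$ completes the induction. ∎

**Corollary 5.2.** *In the setting of Corollary 4.6, suppose that $\sigma$ does not depend on $v$, and let $\kappa=\min\{\frac12+\alpha,\gamma\}$. If $\kappa<1$, then $u$ is $\kappa$-Hölder in time, locally on $[0,T)\times\mathbb R^n$, and this exponent cannot be increased in general. If $\kappa=1$, then $u$ has locally the time modulus $\delta\log(1/\delta)$ for small $\delta$.*

**Proof.** The upper bounds follow from Theorem 5.1, since $\psi(s)=O(s^\kappa)$ on $(0,2T]$.

For sharpness let $n=d=1$, $T=2$ and $b=g=0$. The data $\sigma=((1-t)^+)^\alpha$, $h=0$, $\Phi=|x|$ give $u(1,0)=0$ and $u(1-\delta,0)=c_\alpha\delta^{1/2+\alpha}$ with $c_\alpha>0$. The data $\sigma=0$, $h=((1-t)^+)^\gamma$, $\Phi=0$ give $u=h$. ∎

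We have not determined whether the logarithm in Corollary 5.2 is needed, or whether the exponent of Corollary 4.6 is optimal for every triple when $n\le4$.

## Appendix

**Proof of Proposition 2.1.** Put $\Delta Y=Y-Y'$ and $\Delta Z=Z-Z'$. We can write

$$g(s,Y_s,Z_s)-g'(s,Y'_s,Z'_s)=l_s\Delta Y_s+\langle k_s,\Delta Z_s\rangle+j_s$$

with progressively measurable processes satisfying $|l|,|k|\le L$ and $|j|\le\rho$. Let $G$ solve $dG_s=G_s(l_s\,ds+k_s\,dW_s)$ with $G_t=1$. Then $G>0$, the supremum of $G$ has moments of all orders, and $\mathbb E^{\mathcal F_t}\sup_sG_s^2\le C$.

Let $\nu=\inf\{s\ge t:Y_s=S_s\}\wedge t'$. The process $K$ vanishes on $[t,\nu]$, and $K'$ is nondecreasing. Itô's formula for $G\,\Delta Y$ therefore gives

$$\Delta Y_t\le\mathbb E^{\mathcal F_t}\Big\{G_\nu\Delta Y_\nu+\int_t^\nu G_s\rho_s\,ds\Big\}.$$

On $\{\nu<t'\}$ we have $\Delta Y_\nu\le S_\nu-S'_\nu$. On $\{\nu=t'\}$ we have $\Delta Y_\nu=\xi-\xi'$. The Cauchy-Schwarz inequality now gives the required upper bound for $\Delta Y_t$. Exchanging the two equations gives the lower bound. ∎

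**Proof of Lemma 4.4.** We use the classical interlacing of digits. Choose an integer $j$ with $2^{j\beta}\ge3$, and let $U_0$ be the product of $j$ copies of the middle-thirds Cantor set. The coordinates of $w\in U_0$ have unique expansions $w_l=\sum_{i\ge1}2b_{i,l}3^{-i}$ with $b_{i,l}\in\{0,1\}$. Define

$$\pi(w)=\sum_{i\ge1}\sum_{l=1}^jb_{i,l}\,2^{-j(i-1)-l}.$$

Binary expansion provides a Borel right inverse of $\pi$ on $[0,1]$.

If $w\ne w'$, let $i$ be the first place at which the digits of some coordinate differ. Then $|w-w'|\ge3^{-i}$ and $|\pi(w)-\pi(w')|\le2^{-j(i-1)}$. Hence

$$|\pi(w)-\pi(w')|^\beta\le3^{-(i-1)}\le3|w-w'|.\qquad∎$$
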